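\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cX}{\mathcal{X}}

\title{A short proof of Maurer's Bernstein inequality\\ for incomplete U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maurer derived a Bernstein-type inequality for incomplete U-statistics from the
entropy method and a bound on the bias of the Efron--Stein estimate. We give an
elementary, self-contained proof. The observations are integrated out one at a
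time, and each step is an application of H\"older's inequality and the law of
total variance. The argument yields smaller constants, and it allows the exact
variance of the statistic to be used in the exponent.
\end{abstract}

\section{Introduction}

Let $\bX=(X_1,\dots,X_n)$ consist of independent observations with common law
$\mu$ on a measurable space $\cX$, let $1\le m<n$, and let
$K:\cX^m\to[-1,1]$ be measurable and symmetric. A \emph{design} is a list
$\bW=(W_1,\dots,W_M)$ of $m$-element subsets of $\{1,\dots,n\}$, with
repetitions allowed. It determines the incomplete U-statistic
\[
U_{\bW}(\bX)=\frac1M\sum_{i=1}^M K(\bX^{W_i}),\qquad \bX^W=(X_k)_{k\in W},
\]
whose mean is $\theta=\E[K(X_1,\dots,X_m)]$. Listing every $m$-element subset
once gives the complete U-statistic $U(\bX)$.

The main theorem of Maurer \cite{maurer2022} is an exponential bound on the tail
of $U_{\bW}(\bX)-\theta$ for an arbitrary design. Its leading variance term is
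the variance of the linear part of the statistic, and its constants grow only
polynomially with $m$. Most of the work in its proof is done by a general
concentration inequality from \cite{maurer2019}, which is obtained with the
entropy method.

Here we prove the theorem directly. The idea is to carry along the variance that
remains after the first $k$ observations have been revealed. Its square root
depends only weakly on the $k$-th observation, because the standard deviation is
a seminorm. As a result the conditional variance can be integrated in the
exponent, at the price of a small increase in its coefficient. The proof needs
two estimates for a single real random variable and two classical variance
inequalities, and all four are proved below.

Section~\ref{sec:prelim} fixes notation and describes earlier work. The theorem
is stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

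\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and
$\sigma_1^2=\Var[\E[K(X_1,\dots,X_m)\mid X_1]]$. All functions on $\cX^n$ are
real valued, bounded and measurable. For such a function $f$, for $k\in[n]$ and
for $y,y'\in\cX$ put
\begin{align*}
D^k_{y,y'}f(\bx)&=f(x_1,\dots,x_{k-1},y,x_{k+1},\dots,x_n)
                 -f(x_1,\dots,x_{k-1},y',x_{k+1},\dots,x_n),\\
\E_kf(\bx)&=\int f(x_1,\dots,x_{k-1},y,x_{k+1},\dots,x_n)\,d\mu(y).
\end{align*}
With $\bX'$ an independent copy of $\bX$ we abbreviate
$\Delta_k=D^k_{X_k,X_k'}$. The same notation is used on $\cX^m$. Under $\E$ and
$\Var$, a function shown without argument is evaluated at the sample.

\subsection{A brief history}

Hoeffding \cite{hoeffding1963} obtained a Bernstein inequality for complete
U-statistics by writing them as averages of sums of independent terms. That bound
involves the full variance of $K$, whereas the limit law \cite{hoeffding1948}
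involves only $\sigma_1^2$. Arcones \cite{arcones1995} gave a bound in terms of
$\sigma_1^2$, with a scale term of order $(2m)^m$. Incomplete U-statistics go
back to Blom \cite{blom1976}. Ke \cite{ke2026} has recently extended Hoeffding's
averaging to arbitrary designs by means of edge colorings. This is elementary,
but it again produces the full variance of the kernel, so it does not give the
theorem considered here.

The only earlier proof of that theorem known to us is the one in
\cite{maurer2022}. It invokes the Bernstein inequality for functions of bounded
interaction \cite{maurer2019}. The proof of this inequality uses two entropy
estimates obtained by tensorization, a self-bounding property of the sum of
conditional variances, a decoupling inequality and Herbst's argument. The outcome
contains the Efron--Stein estimate \cite{efron1981} in place of the variance, and
the excess is then controlled with a result of Houdr\'e \cite{houdre1997}.

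Our argument borrows two ideas. Isaev and McKay
\cite[proof of Theorem~2.9]{isaev2018} estimate $\E[e^f]$ by a backward induction
on the exponential of the conditional mean plus half the conditional variance.
They bound the oscillation of the conditional variance, and they collect error
terms which are not proportional to $\Var[f]$. We bound the oscillation of its
square root and let its coefficient vary, so that no error terms arise.
Second, the principle of controlling $\E[e^{\lambda f}]$ by an exponential moment
of a random variance appears in \cite{delapena1999,boucheron2003} and is also the
basis of \cite{maurer2019}. In particular Lemma~\ref{lem:one}(ii) below is a
one-variable relative of the bound for weakly self-bounding functions in
\cite{maurer2006,maurer2019}. It is proved in the manner of Hoeffding's lemma.

\section{Results}\label{sec:results}

The parameters are those of \cite{maurer2022}. Three of them measure the overlap
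within the design.

\begin{definition}
Let $R_k$ be the number of indices $i$ with $k\in W_i$, and for $k\ne l$ let
$R_{kl}$ be the number of indices $i$ with $k,l\in W_i$. Set
\[
A=\sum_{k}\frac{R_k^2}{M^2},\qquad
B=\sum_{k,l:\,k\ne l}\frac{R_{kl}^2}{M^2}=2\sum_{k<l}\frac{R_{kl}^2}{M^2},\qquad
C=\max_k\frac{R_k}{M}.
\]
\end{definition}

The others measure how far the kernel is from being additive.

\begin{definition}
For $m\ge2$ set
\[
\beta=\E\big[(\Delta_1\Delta_2K)^2\big],\qquad
\gamma=\sup_{\bx\in\cX^m,\;y,y'\in\cX}
\E\big[(D^1_{y,y'}\Delta_2K(\bx))^2\big],\qquad
\alpha=\sqrt{\beta/2}+\sqrt\gamma .
\]
For $m=1$, in which case $B=0$, set $\alpha=\beta=\gamma=0$.
\end{definition}

The two displayed inequalities of the next theorem are Theorem~3.3 of
\cite{maurer2022}. The final assertion is a sharpening which comes out of our
proof.

\begin{theorem}\label{thm:main}
For every fixed design $\bW$ and every $t>0$
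\begin{equation}\label{eq:tail}
\Pr\{U_{\bW}(\bX)-\theta>t\}\le
\exp\left(\frac{-t^2}{2A\sigma_1^2+B\beta/2+\big(\sqrt{B\gamma}+4C/3\big)t}\right).
\end{equation}
If $0<\delta\le1/e$, then with probability at least $1-\delta$
\begin{equation}\label{eq:conf}
U_{\bW}(\bX)-\theta\le\sqrt{2A\sigma_1^2\ln(1/\delta)}
+\big(\alpha\sqrt B+4C/3\big)\ln(1/\delta).
\end{equation}
Moreover, in \eqref{eq:tail} one may replace $2A\sigma_1^2+B\beta/2$ by
$2\Var[U_{\bW}]$, which is at most $2A\sigma_1^2+B\beta/4$, and in
\eqref{eq:conf} one may replace $\alpha$ by $(\sqrt\beta+\sqrt\gamma)/2$ and
$4C/3$ by $2C/3$.
\end{theorem}

For the complete statistic this gives an inequality with the exact variance.

\begin{corollary}\label{cor:complete}
For $t>0$
\[
\Pr\{U(\bX)-\theta>t\}\le
\exp\left(\frac{-t^2}{2\Var[U]+\big(m^2\sqrt\gamma+4m/3\big)t/n}\right).
\]
\end{corollary}

\begin{proof}
Here $R_k/M=m/n$ and $R_{kl}/M=m(m-1)/(n(n-1))\le m^2/n^2$. Hence $A=m^2/n$,
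$B\le m^4/n^2$ and $C=m/n$.
\end{proof}

\noindent\textbf{Remarks:} 1. The corresponding bound of \cite{maurer2019}, in
the form given in \cite[Theorem~2.4]{maurer2022}, has the denominator
$2\Var[U]+8m^2/n^2+4(m^2+m/3)t/n$. Since trivially $\gamma\le16$, the corollary
shows that the middle term can be deleted.

2. Theorem~\ref{thm:main} will follow from a general inequality,
Theorem~\ref{thm:general}. We do not claim that the latter contains the general
inequality of \cite{maurer2019}, in which the supremum over configurations is
taken outside the sum over coordinates. The distinction plays no role in
Theorem~\ref{thm:main}.

\section{Proofs}\label{sec:proofs}

We first bound the moment generating function of a general $f(\bX)$ in terms of
three quantities, and then estimate these quantities for $f=U_{\bW}$.

\subsection{Integrating one variable at a time}

\begin{lemma}\label{lem:one}
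Let $Y$ be a bounded real random variable and let $s,b,c\ge0$.
\begin{enumerate}
\item[(i)] If $\E[Y]=0$, $Y\le b$ and $sb<3$, then
$\displaystyle \ln\E[e^{sY}]\le\frac{s^2\,\E[Y^2]}{2(1-sb/3)}$.
\item[(ii)] If $Y\ge0$, the values of $\sqrt Y$ lie in an interval of length $c$,
and $sc^2<2$, then
$\displaystyle \ln\E[e^{sY}]\le\frac{s\,\E[Y]}{1-sc^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the usual estimate behind Bernstein's inequality. The function
$\phi(x)=(e^x-1-x)/x^2=\int_0^1(1-u)e^{ux}\,du$ is increasing, so
$\E[e^{sY}]\le1+s^2\phi(sb)\E[Y^2]$. Also
$\phi(sb)=\sum_{j\ge0}(sb)^j/(j+2)!\le\frac12\sum_{j\ge0}(sb/3)^j$.

(ii) Choose $u\ge0$ and $w=u+c$ with $u\le\sqrt Y\le w$. Both $Y$ and $uw$ lie
between $u\sqrt Y$ and $w\sqrt Y$, so
\[
(Y-uw)^2\le c^2Y .
\]
Let $L(z)=\ln\E[e^{zY}]$. Then $L'(z)$ and $L''(z)$ are the mean and variance of
$Y$ under the probability with density $e^{zY-L(z)}$. A variance is at most the
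mean square distance from any constant, so $L''\le c^2L'$. Integrating twice, and
using that $L$ is convex with $L(0)=0$, we get
\[
L(s)\le s\,\E[Y]+c^2\int_0^sL(z)\,dz\le s\,\E[Y]+\frac{sc^2}{2}L(s).\qedhere
\]
\end{proof}

For $f:\cX^n\to\mathbb R$ and $0\le k\le n$ define
\[
f_k(\bx)=\E[f(x_1,\dots,x_k,X_{k+1},\dots,X_n)],\qquad
v_k(\bx)=\Var[f(x_1,\dots,x_k,X_{k+1},\dots,X_n)].
\]
Thus $f_n=f$, $v_n=0$, $f_0=\E[f]$ and $v_0=\Var[f]$. The increments
$d_k=f_k-f_{k-1}$ satisfy $\E_kd_k=0$, and the law of total variance reads
\begin{equation}\label{eq:total}
v_{k-1}=\E_k[d_k^2]+\E_k[v_k].
\end{equation}

\begin{theorem}\label{thm:general}
Let $b,c,c_1,\dots,c_n\ge0$ with $\sum_kc_k^2\le c^2$, and put $a=b/3+c$. Suppose
that $d_k\le b$ and $D^k_{y,y'}\sqrt{v_k}\le c_k$ on $\cX^n$ for all $k\in[n]$
and $y,y'\in\cX$. Then for $\lambda>0$ with $a\lambda<1$
\[
\ln\E\big[e^{\lambda(f-\E[f])}\big]\le\frac{\lambda^2\Var[f]}{2(1-a\lambda)}.
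\]
\end{theorem}

\begin{proof}
We may assume $c>0$, since the case $c=0$ follows on letting $c\downarrow0$. Put
$\epsilon=\lambda c/2\in(0,1)$ and define numbers $r_n\ge\dots\ge r_0$ by
\[
r_n=\frac{2(1-\epsilon-\lambda b/3)}{\lambda^2},\qquad
r_{k-1}=r_k-\frac{c_k^2}{2\epsilon}.
\]
They are positive, because $r_0\ge r_n-c/\lambda=2(1-a\lambda)/\lambda^2$. Fix
$k\in[n]$ and $x_1,\dots,x_{k-1}$. By H\"older's inequality, the two parts of
Lemma~\ref{lem:one}, and \eqref{eq:total},
\begin{align*}
\ln\E_k\big[e^{\lambda d_k+v_k/r_k}\big]
&\le(1-\epsilon)\ln\E_k\big[e^{\lambda d_k/(1-\epsilon)}\big]
   +\epsilon\ln\E_k\big[e^{v_k/(\epsilon r_k)}\big]\\
&\le\frac{\E_k[d_k^2]}{r_n}+\frac{\E_k[v_k]}{r_{k-1}}
 \;\le\;\frac{v_{k-1}}{r_{k-1}}.
\end{align*}
Part (i) was used with $s=\lambda/(1-\epsilon)$, and part (ii) with
$s=1/(\epsilon r_k)$ and interval length $c_k$. The restrictions on $s$ amount to
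$r_n>0$ and $r_{k-1}>0$ respectively. Hence
\[
\E_k\big[e^{\lambda f_k+v_k/r_k}\big]\le e^{\lambda f_{k-1}+v_{k-1}/r_{k-1}} .
\]
Applying this for $k=n,\dots,1$ gives
$\E[e^{\lambda f}]\le e^{\lambda\E[f]+\Var[f]/r_0}$, and the lower bound on $r_0$
finishes the proof.
\end{proof}

\subsection{Incomplete U-statistics}

We need the Efron--Stein inequality \cite{efron1981} and its second-order
companion (compare \cite{houdre1997}). Both can be read off from Hoeffding's
decomposition, as we now recall.

\begin{lemma}\label{lem:var}
For $g:\cX^n\to\mathbb R$
\[
\Var[g]\le\frac12\sum_k\E[(\Delta_kg)^2]
\quad\text{and}\quad
\Var[g]\le\sum_k\Var\big[\E[g\mid X_k]\big]
+\frac14\sum_{k<l}\E[(\Delta_k\Delta_lg)^2].
\]
\end{lemma}

\begin{proof}
The $\E_k$ are commuting orthogonal projections in $L^2(\mu^n)$. So $g$ is the
orthogonal sum of the functions
$g_S=\prod_{k\in S}(I-\E_k)\prod_{k\notin S}\E_k\,g$, $S\subseteq[n]$, with
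$\Var[g]=\sum_{S\ne\emptyset}\|g_S\|^2$ and
$\Var[\E[g\mid X_k]]=\|g_{\{k\}}\|^2$. The identity
$\Var[Y]=\frac12\E[(Y-Y')^2]$ for independent copies, applied in one coordinate
and then in a second, gives
\begin{align*}
\tfrac12\E[(\Delta_kg)^2]&=\|(I-\E_k)g\|^2=\sum_{S\ni k}\|g_S\|^2,\\
\tfrac14\E[(\Delta_k\Delta_lg)^2]&=\|(I-\E_k)(I-\E_l)g\|^2
=\sum_{S\ni k,l}\|g_S\|^2 .
\end{align*}
Every nonempty $S$ contains some $k$, and it contains a pair $k<l$ unless it is a
singleton.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f=U_{\bW}=M^{-1}\sum_iK_i$, where $K_i(\bx)=K(\bx^{W_i})$. Only $R_k$ of the
$K_i$ involve $x_k$, and only $R_{kl}$ of them involve both $x_k$ and $x_l$.

\emph{The increments.} Since $|K|\le1$ we have $f-\E_kf\le2R_k/M$. Therefore
$d_k=\E_{k+1}\cdots\E_n(f-\E_kf)\le2C$, and we take $b=2C$.

\emph{The conditional standard deviations.} Fix $k,\bx,y,y'$ and let
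$g=D^k_{y,y'}f(x_1,\dots,x_k,X_{k+1},\dots,X_n)$. For $l>k$ the variable
$M\Delta_lg$ is a sum of $R_{kl}$ terms $D^k_{y,y'}\Delta_lK_i$. Each of them has
mean square at most $\gamma$, as one sees by conditioning on all variables except
$X_l,X_l'$ and using the symmetry of $K$. The triangle inequality in $L^2$ gives
$\E[(\Delta_lg)^2]\le\gamma R_{kl}^2/M^2$. Since the standard deviation is a
seminorm, the first inequality of Lemma~\ref{lem:var} yields
\[
\big(D^k_{y,y'}\sqrt{v_k}\,(\bx)\big)^2\le\Var[g]
\le\frac\gamma2\sum_{l>k}\frac{R_{kl}^2}{M^2}=:c_k^2 .
\]
Then $\sum_kc_k^2=B\gamma/4$, and we take $c=\sqrt{B\gamma}/2$.

\emph{The variance.} In the same way
$\E[(\Delta_k\Delta_lf)^2]\le\beta R_{kl}^2/M^2$. With
$h(y)=\E[K(y,X_2,\dots,X_m)]$ we have
$\E[f\mid X_k]-\theta=(R_k/M)(h(X_k)-\theta)$, which has variance
$\sigma_1^2R_k^2/M^2$. The second inequality of Lemma~\ref{lem:var} yields
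\begin{equation}\label{eq:var}
v:=\Var[f]\le A\sigma_1^2+B\beta/8 .
\end{equation}

If $v=0$, then $f(\bX)=\theta$ almost surely and there is nothing more to prove.
Let $v>0$ and $a=2C/3+\sqrt{B\gamma}/2$. By Theorem~\ref{thm:general} and
Markov's inequality, for $0<\lambda<1/a$,
\begin{equation}\label{eq:chernoff}
\Pr\{f(\bX)-\theta>t\}\le
\exp\left(\frac{\lambda^2v}{2(1-a\lambda)}-\lambda t\right).
\end{equation}
For $\lambda=t/(v+at)$ the exponent equals $-t^2/(2v+2at)$. Together with
\eqref{eq:var} this proves \eqref{eq:tail} and its sharpened form.

Finally let $\tau=\ln(1/\delta)\ge1$. For $t=\sqrt{2v\tau}+a\tau$ and
$1/\lambda=a+\sqrt{v/(2\tau)}$ the exponent in \eqref{eq:chernoff} equals
$-\tau$. By \eqref{eq:var} and $\sqrt\tau\le\tau$,
\[
t\le\sqrt{2A\sigma_1^2\tau}
+\left(\frac{\sqrt\beta+\sqrt\gamma}{2}\sqrt B+\frac{2C}{3}\right)\tau .
\]
This proves the sharpened form of \eqref{eq:conf}, and \eqref{eq:conf} itself
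follows since $(\sqrt\beta+\sqrt\gamma)/2\le\alpha$.
\end{proof}

\end{document}
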